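\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\form}[2]{\langle #1|\, #2 \,|#1\rangle}
\newcommand{\avg}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\val}{\mathsf{val}}

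\begin{document}

\title{When Does Entanglement Remove the Cost of Noise\\ in Broadcast Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We consider $N$ sensors that hold one bit each and make classical broadcasts in an order
fixed in advance. Each receiver hears a broadcast through an independent binary symmetric
channel of constant noise. It is known that $\Omega(N\log\log N)$ transmissions are needed
to collect all the bits in the complete network (Goyal, Kindler and Saks), and even to
compute their parity in a random planar network of polynomially small radius (Dutta,
Kanoria, Manjunath and Radhakrishnan). We show that both bounds fail if the sensors share
noiseless entanglement beforehand and local computation is free. In the complete network,
$O(N)$ transmissions then let every sensor learn every bit, with error
$2^{-\Omega(N/\log^{14}N)}$. In a random planar network of radius $R$, $O(N)$ transmissions
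suffice to compute the sum, and to simulate a round of noiseless local broadcast, as soon as
$NR^2\ge \log N\,(\log\log N)^{15}$.

We also prove lower bounds, valid for entangled states of any finite dimension, which show
that these results are nearly the best possible. Parity with constant error needs
$\Omega(N\sqrt{\log\log N})$ transmissions on every network of maximum degree $O(\log N)$,
and $\omega(N)$ transmissions if the maximum degree is
$o(\log N\log\log N/\log\log\log N)$. In the complete network, $O(N)$ transmissions leave an
error of at least $2^{-O(N\log\log N/\log N)}$. Thus, with entanglement, noise is still costly
at the connectivity threshold of a random planar network, and the cost of parity becomes
linear when the density is larger by a factor of $(\log\log N)^{\Theta(1)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sender with $n$ bits can push them through a noisy channel using $O(n)$ transmissions,
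with an error probability that is exponentially small in $n$. In a sensor network the $n$
bits belong to $n$ different senders, and none of them has enough data to encode. On the
other hand, a radio transmission is heard by many receivers, who make different mistakes.
El Gamal~\cite{ElGamal87} asked how far this diversity can take the place of coding.

For classical protocols, a factor of $\log\log N$ is lost. Gallager~\cite{Gallager88}
showed how to collect $N$ bits with $O(N\log\log N)$ broadcasts when everyone hears
everyone, and Goyal, Kindler and Saks~\cite{GKS08} proved that this is optimal. Dutta,
Kanoria, Manjunath and Radhakrishnan~\cite{DKMR} proved that, for randomly placed sensors of
short range, the same loss is incurred even for the parity of the bits. Their proof
identifies the difficulty. The network breaks into many cells, and each cell must be right
with probability $1-N^{-\Omega(1)}$. Near the connectivity threshold a cell has only about
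$\log N$ sensors, so its error must be exponentially small in its size. Underneath their
theorem, then, is the question of whether $n$ separate senders can match both the rate and
the reliability of a single sender.

In this paper we show that they very nearly can, if they share entanglement, and we show
that they cannot do so exactly. The channels remain classical, and the inputs, the noise and
the measure of cost are those of~\cite{DKMR}.

\begin{definition}[Noisy network and entangled protocol]
\label{def:protocol}
A network is an undirected graph on $N$ sensors. Sensor $v$ holds an input bit $x_v$.
\begin{description}
\item[Noise:] A constant $\epsilon\in(0,\frac12)$ is fixed. When a sensor transmits a bit,
each of its neighbors receives the bit flipped with probability $\epsilon$. All flips are
independent.
\item[Entanglement:] Sensor $v$ has a Hilbert space $\cH_v$ of any finite dimension.
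Initially the sensors share a state $\psi\in\bigotimes_v\cH_v$, which may depend on the
network but not on the input.
\item[Protocol:] A protocol with $T$ transmissions has a fixed sequence of speakers
$v_1,\ldots,v_T$. At step $t$, sensor $v_t$ performs a two-outcome measurement on its own
space and transmits the outcome. The measurement may depend on its input and on the bits
it has sent and received so far.
\item[Error:] When a boolean function is to be computed, the answer is the last bit
transmitted. We say that a sensor learns a value if it computes the value from its input and
the bits it has sent and received. A protocol has error $\delta$ if, on every input, it
achieves its goal with probability at least $1-\delta$.
\end{description}
\end{definition}

Mixed states, shared randomness, local quantum computation and private measurements are all
included, by enlarging the spaces $\cH_v$.

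\begin{definition}[Random planar network]
The network $\cN(N,R)$ is obtained by dropping $N$ independent uniform points into the unit
square and joining two points when their distance is less than $R$.
\end{definition}

The degrees in $\cN(N,R)$ are of order $NR^2$, and the network becomes connected at
$NR^2=\Theta(\log N)$~\cite{GK98}. Our results are the following.

\begin{theorem}[Upper bound for the complete network]
\label{thm:complete}
On the complete network there is an entangled protocol with $O(N)$ transmissions and error
$2^{-\Omega(N/\log^{14}N)}$ in which every sensor learns all $N$ inputs. Its shared state
consists of $O(N)$ EPR pairs.
\end{theorem}

\begin{theorem}[Upper bound for random planar networks]
\label{thm:planar}
Let $NR^2\ge\log N\,(\log\log N)^{15}$. With probability $1-o(1)$, the network $\cN(N,R)$ has
an entangled protocol with $O(N)$ transmissions and error $N^{-\omega(1)}$ in which every
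sensor learns the sum of all $N$ inputs, and also the input of each of its neighbors.
\end{theorem}

\begin{theorem}[Lower bounds for parity]
\label{thm:lower}
Let $\delta<\frac12$ be a constant. The following hold for entangled protocols that compute
parity.
\begin{enumerate}
\item[(a)] On every network of maximum degree $O(\log N)$, error $\delta$ requires
$\Omega(N\sqrt{\log\log N})$ transmissions.
\item[(b)] On every network of maximum degree $o(\log N\log\log N/\log\log\log N)$, error
$\delta$ requires $\omega(N)$ transmissions.
\item[(c)] On the complete network, every protocol with $O(N)$ transmissions has error at
least $2^{-O(N\log\log N/\log N)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
With probability $1-o(1)$, the maximum degree of $\cN(N,R)$ is $O(NR^2+\log N)$. So
Theorems~\ref{thm:planar} and~\ref{thm:lower}(b) place the density at which parity becomes
linear at $NR^2=\log N\,(\log\log N)^{\Theta(1)}$. Without entanglement, parity needs
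$\Omega(N\log\log N)$ transmissions whenever $R\le N^{-\beta}$ for a constant
$\beta>0$~\cite{DKMR}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:planar} is a coding theorem with constant rate. Consider a noiseless protocol
with $r\le N^{O(1)}$ rounds, in each of which every sensor sends one bit to all its neighbors.
Applying the theorem once per round simulates it with $O(rN)$ noisy transmissions and error
$N^{-\omega(1)}$.
\end{remark}

\begin{remark}
Even with entanglement and without noise, every sensor must transmit at least once for parity
to be computed. So $O(N)$ is optimal, and the whole saving is in the cost of noise. As
in~\cite{Gallager88,GKS08,DKMR}, we count transmissions in total; in our protocols some
sensors transmit much more than others.
\end{remark}

\subsection{Related work}

Ying, Srikant and Dullerud~\cite{YSD06} computed the sum in a random planar network with
$O(N\log\log N)$ transmissions, which the bound of~\cite{DKMR} matches. Dutta and
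Radhakrishnan~\cite{DR08} extended that lower bound to majority. In the complete network the
sum can be computed classically with $O(N)$ transmissions and constant error~\cite{GKS08}.
The bound of~\cite{GKS08} for collecting all the bits is known to fail if the order of
speakers may be adaptive~\cite{EKS18}, or if the flips are replaced by erasures~\cite{GHM18}.
We make neither change.

Entanglement as a substitute for classical communication was introduced by Cleve and
Buhrman~\cite{CB97}. It does not increase the capacity of a point-to-point classical
channel~\cite{BSST99}. It can increase the number of messages sent with zero
error~\cite{CLMW10}, and gains from quantum or non-signaling correlations are known for
certain multi-user channels~\cite{QS17,Notzel19,YJ25}. We know of no earlier bounds for
El Gamal's model with entanglement.

The work closest to our upper bounds is that of Buhrman, Newman, R\"ohrig and de
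Wolf~\cite{BNRW07}. They showed that a quantum algorithm can recover $n$ bits from $O(n)$
noisy queries with constant error, whereas classical algorithms need
$\Omega(n\log n)$~\cite{FRPU94}. One of the models they consider, which they attribute to
Szegedy and Chen, has several fixed noisy copies of the input. Our first stage adapts their
idea of using quantum search to find the mistakes in a guess. They also describe how Iwama et
al.\ used exact amplitude amplification to cancel a noise rate that is known exactly. Simulating
queries by communication is due to Buhrman, Cleve and Wigderson~\cite{BCW98}. Combined
directly, these ideas lose a factor of $\log n$ for naming the queried position, and they do
not give the nearly exponential reliability that a planar network requires.

\subsection{Techniques}

The protocol has two parts. After one broadcast by each sensor, everyone holds a noisy copy
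of the input. Using teleportation, a coordinator can query these copies in superposition. The
teleportation messages are themselves noisy, and we protect them in batches by a relaying
scheme in the manner of Gallager. The first part of the proof turns this into a translation
from query algorithms to protocols.

The second part is the query algorithm. To reach error $2^{-s}$ it must consult about $s$
different copies, and since $s$ is nearly $n$, it can spend only polylogarithmically many
qubits on a typical copy. Random sampling meets this budget, but it misses a mistake in the
guess with far too high a probability. Our main idea is to remove the sampling error
entirely. Suspected mistakes are checked against larger and larger random groups of copies. A
true mistake survives with constant probability. Moreover, the branch of the computation in
which it survives has read all the data that determine this probability. That branch can
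therefore lower the probability to exactly $\frac14$, and one step of amplitude amplification
then finds the mistake with certainty.

The lower bound cannot follow the classical route. The reduction to noisy decision trees
in~\cite{GKS08,DKMR} has a sensor announce the messages it would send on both values of its
input. Here these messages come from measurements that may be incompatible. We instead
describe each sensor by a positive operator that depends on the transcript. As
in~\cite{GKS08}, an orthogonality argument shows that a receiver's operator barely depends on
a typical neighbor. This is true only in absolute terms, however, and says nothing on
eigenspaces with tiny eigenvalues. A receiver who transmits few bits is rarely found in such
an eigenspace. We prove an inequality for tensor products which shows that a few such
receivers have a limited effect. It yields a common lower bound for the two operators that
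describe a neighborhood on inputs $0$ and $1$.

Finally, as in~\cite{DKMR}, we choose many distant neighborhoods and show that their
uncertainties accumulate in the parity. In place of their rearrangement of decision trees we
take tensor products of operator inequalities, an idea suggested by the duality theory of
quantum strategies~\cite{Gutoski12}.

\subsection{Organization of the paper}

Section~\ref{sec:prelims} contains definitions and standard tools.
Sections~\ref{sec:upper} and~\ref{sec:lower} each state two lemmas and derive from them the
upper bounds and the lower bounds, respectively. The lemmas for the upper bounds are proved in
Sections~\ref{sec:translation} and~\ref{sec:recovery}, and those for the lower bounds in
Sections~\ref{sec:neighborhood} and~\ref{sec:product}. Section~\ref{sec:conclusions} lists
what remains open.

\section{Preliminaries}
\label{sec:prelims}

Logarithms are to base $2$, and implicit constants may depend on $\epsilon$ and $\delta$. We
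write $A\preceq B$ when $B-A$ is positive semidefinite, and we often omit identity factors
from tensor products. A sum of independent indicator variables with mean $\mu$ is at least an
integer $s\geq 1$ with probability at most $\mu^s/s!\le(e\mu/s)^s$.

In the upper bounds we assume that each reception is flipped with probability at most
$1/100$. This is arranged by repeating each transmission a constant number of times.

\begin{fact}[Codes]
\label{fact:codes}
For $M\ge 6B$, messages of $B$ bits can be encoded into $M$ bits so that decoding succeeds
whenever fewer than $M/8$ bits are flipped. Under independent flips of probability at most
$1/100$, decoding fails with probability at most $e^{-M/50}$.
\end{fact}

This follows from the Gilbert--Varshamov bound and Hoeffding's inequality.

\begin{fact}[Quantum search~\cite{Grover96,BBHT98}]
\label{fact:search}
There is a quantum algorithm that makes $O(\sqrt m)$ queries to a string $u\in\{0,1\}^m$,
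never accepts if $u=0$, and accepts with probability at least $\frac12$ otherwise.
\end{fact}

\begin{fact}[Exact amplification~\cite{BBHT98,BHMT02}]
\label{fact:amplify}
If $\cU$ is unitary, $P$ is a projector and $\|P\,\cU\ket0\|^2=\frac14$, then
\[ \cU\,(2\ket0\langle0|-I)\,\cU^{-1}(I-2P)\,\cU\ket0=2P\,\cU\ket0. \]
\end{fact}

Our protocols are obtained from algorithms of the following kind.

\begin{definition}[Copy algorithm]
\label{def:copy}
Let $x\in\{0,1\}^n$. Copies $y^1,\ldots,y^\nu$ of $x$ are drawn once and for all, each bit of
each copy being wrong independently with probability at most $1/100$. A query to copy $w$ with
range $J\subseteq[n]$ is the unitary map $\ket{i,a}\mapsto\ket{i,a\oplus y^w_i}$, where $i\in J$
and $a\in\{0,1\}$. Its size is $1+\ceil{\log|J|}$ qubits. A copy algorithm is a quantum
algorithm, possibly with intermediate measurements, whose queries are arranged in layers. The
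queries in a layer act on disjoint registers, and the list of their copies and ranges is fixed
in advance. Its {\bf depth} is the number of layers, and its {\bf cost} is the total size of
the queries.
\end{definition}

For the lower bounds we need an algebraic description of a protocol. Let $\Gamma(i)$ be the
set of neighbors of $i$, let $T_v$ be the number of transmissions made by $v$, and put
$D_i=\sum_{w\in\Gamma(i)}T_w$. The transcript $\tau\in\{0,1\}^T$ is the string of transmitted
bits, before noise. We write $\tau_v$ for the part sent by $v$, and $\tau^{i,\alpha}$ for $\tau$
with $\tau_i$ replaced by $\alpha$.

\begin{proposition}
\label{prop:operators}
For every entangled protocol there are operators $O_v(a,r,\alpha)\succeq0$ on $\cH_v$, with
$\sum_{\alpha\in\{0,1\}^{T_v}}O_v(a,r,\alpha)=I$, for which the following holds. Put
\[ A_v(x_v,\tau)=\E_r\, O_v(x_v,r,\tau_v), \]
where $r$ is an $\epsilon$-noisy copy of the bits of $\tau$ sent by $\Gamma(v)$. Then
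$\Pr[\tau\mid x]=\form{\psi}{\bigotimes_vA_v(x_v,\tau)}$. Moreover, for every input $x$ and every
set $V'$ of sensors,
\begin{equation}
\label{eq:total}
\sum_\tau\form{\psi}{\bigotimes_{v\notin V'}A_v(x_v,\tau)}=2^{\sum_{v\in V'}T_v}.
\end{equation}
\end{proposition}

\begin{proof}
Let $K$ be the ordered product of the measurement operators of $v$ when its input is $a$, it
receives $r$ and its outcomes are $\alpha$. Put $O_v(a,r,\alpha)=K^\dagger K$. Summing over the
outcomes from last to first gives $I$. For fixed noise bits, $\tau$ determines what each sensor
receives, and the probability of $\tau$ is $\form{\psi}{\bigotimes_vO_v}$. The noise at different
sensors is independent, so averaging gives the formula for $\Pr[\tau\mid x]$. For
(\ref{eq:total}), apply this formula to the protocol in which the sensors of $V'$ send uniformly
random bits.
\end{proof}

Write $A_{\Gamma(i)}(x,\tau)=\bigotimes_{w\in\Gamma(i)}A_w(x_w,\tau)$. For $a\in\{0,1\}$ define
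\[ S_i^a=\sum_{\alpha} A_i(a,\tau^{i,\alpha})\otimes A_{\Gamma(i)}(x,\tau^{i,\alpha}),
\qquad M_i=\tfrac12(S_i^0+S_i^1). \]
The operator $S_i^a$ describes $i$ and its neighbors, as seen from outside, when $x_i=a$. It
depends only on the inputs of $\Gamma(i)$ and on the bits sent by sensors at distance one or two
from $i$. We call these data the {\it surroundings} of $i$.

\begin{definition}[Ambiguous sensor]
\label{def:ambiguous}
Let $0<\lambda\le1$. Sensor $i$ is $\lambda$-ambiguous if there are operators $C_i$, acting on the
same space as $M_i$ and depending only on the surroundings of $i$, such that
\begin{enumerate}
\item[(A1)] $0\preceq C_i\preceq M_i$;
\item[(A2)] $S_i^a+\rho_iI\succeq\lambda C_i$ for both values of $a$, where
$\rho_i=\lambda2^{-D_i}/16$;
\item[(A3)] $\E_x\sum\form{\psi}{C_i\otimes\bigotimes_{v\notin\Gamma(i)\cup\{i\}}A_v(x_v,\tau)}\ge\frac12$,
where $x$ is uniform and the sum is over the bits sent by the sensors other than $i$.
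\end{enumerate}
\end{definition}

With $M_i$ in place of $C_i$, the left side of (A3) equals $1$. So the definition says, up to
the small term $\rho_iI$, that a fraction of order $\lambda$ of the behavior of the neighborhood is
common to both values of $x_i$.

\section{Upper bounds}
\label{sec:upper}

\subsection{First part of the proof}

A copy algorithm can be run on a noisy network at little extra cost, provided that it is
shallow and does not use too many copies.

\begin{lemma}[Translation from copy algorithms to protocols]
\label{lem:translation}
Suppose a copy algorithm with $\nu<n$ copies outputs $x\in\{0,1\}^n$ with probability at least
$1-\delta$. Let $1\le\ell\le n$ be an integer. Then on the complete network of $n$ sensors there is
an entangled protocol with
\[ O\bigl(n+\cost+\depth\cdot(\nu\log n+\ell)\bigr) \]
transmissions and error at most $\delta+(2\,\depth+1)\,ne^{-\ell/50}$ in which every sensor learns
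$x$. It uses $O(\cost)$ EPR pairs.
\end{lemma}

\subsection{Second part of the proof}

\begin{lemma}[Recovery from noisy copies]
\label{lem:recovery}
For large $n$ there is a copy algorithm of cost $O(n)$ and depth $O(\log^5n)$ that uses
$O(n/\log^{12}n)$ copies and outputs $x\in\{0,1\}^n$ with probability $1-2^{-\Omega(n/\log^{14}n)}$.
\end{lemma}

\subsection{Putting the two parts together}

\begin{proof}[Proof of Theorem~\ref{thm:complete}.]
Apply Lemma~\ref{lem:translation} to the algorithm of Lemma~\ref{lem:recovery}, with $n=N$ and
$\ell=\ceil{N/\log^{14}N}$. The term $\depth\cdot(\nu\log n+\ell)$ is $O(N/\log^6N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}.]
We may assume $R\le2$, since a larger radius gives the same graph. Divide the square into an
$a\times a$ grid of cells, where $a=\ceil{3/R}\le5/R$. Two sensors in the same cell, or in cells
that share a side, are neighbors. The expected number of sensors in a cell is
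$\mu=N/a^2\ge NR^2/25$. By the Chernoff bound, with probability $1-o(1)$ every cell has between
$\mu/2$ and $2\mu$ sensors. Fix such a placement, and choose a leader in each cell.

Run the protocol of Theorem~\ref{thm:complete} in each cell. This takes $O(N)$ transmissions in
all. A cell with $n\ge\mu/2$ sensors has $n/\log^{14}n=\Omega(\log N\log\log N)$, so it fails with
probability $N^{-\omega(1)}$.

Now each leader knows the inputs in its cell. By Fact~\ref{fact:codes}, a leader can send $O(\mu)$
bits to all sensors in its own and the adjacent cells, using $O(\mu)$ transmissions and with error
$e^{-\Omega(\mu)}=N^{-\omega(1)}$. Neighboring sensors lie in cells whose row and column numbers
differ by at most $5$. So the leaders can forward the inputs of a cell to every sensor that needs
them, using $O(1)$ such messages per cell. They also add up the inputs along a path through all the
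cells, and pass the total back along the same path. This takes $O(1)$ further messages per cell, each
of $O(\log N)\le\mu$ bits. The total cost is $O(a^2\mu)=O(N)$, and a union bound gives error
$N^{-\omega(1)}$.
\end{proof}

\section{Lower bounds for parity}
\label{sec:lower}

\subsection{First part of the proof}

The first lemma does not depend on the function being computed.

\begin{lemma}[Many sensors are ambiguous]
\label{lem:ambiguous}
There are constants $c,C>0$, depending only on $\epsilon$, with the following property. Suppose a
network has maximum degree at most $\Delta$, and an entangled protocol on it makes at most $dN$
transmissions, where $1\le d\le c\log\Delta$. Then at least $3N/8$ sensors are $\lambda$-ambiguous,
for some $\lambda\in(0,1]$ with
\[ \log\frac1\lambda\le C\,\frac{\Delta\, d\,(d+\log\log\Delta)}{\log\Delta}. \]
\end{lemma}

\subsection{Second part of the proof}

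\begin{lemma}[Ambiguity accumulates]
\label{lem:product}
Suppose an entangled protocol has $h\le1/\lambda$ sensors that are $\lambda$-ambiguous, lie at
pairwise distance at least three, and are all different from the last speaker. Then, on a uniformly
random input, its answer differs from the parity with probability at least $h\lambda/16$.
\end{lemma}

\subsection{Putting the two parts together}

\begin{theorem}
\label{thm:general}
There are constants $c,C>0$, depending only on $\epsilon$, with the following property. Suppose a
network of $N$ sensors has maximum degree at most $\Delta\le N$, and let $1\le d\le c\log\Delta$.
Then every entangled protocol for parity with at most $dN$ transmissions has error at least
\[ \min\left\{\frac1{32},\ \ceil{\frac N{\Delta^2}}\,2^{-C\Delta d(d+\log\log\Delta)/\log\Delta}\right\}. \]
\end{theorem}

\begin{proof}
For small $c$ the hypotheses force $N\ge8$. By Lemma~\ref{lem:ambiguous}, at least $N/4$ sensors
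other than the last speaker are $\lambda$-ambiguous. At most $\Delta^2+1$ sensors lie within distance
two of any given sensor. So we can greedily choose
$h=\min\{\ceil{N/(8\Delta^2)},\floor{1/\lambda}\}$ of these ambiguous sensors at pairwise distance at
least three. Since $\lambda\floor{1/\lambda}\ge\frac12$, Lemma~\ref{lem:product} gives the bound after
$C$ is enlarged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}.]
Part (c) is Theorem~\ref{thm:general} with $\Delta=N$ and constant $d$.

For (a) and (b), repeat the protocol a constant number of times with fresh entanglement, and let the
last speaker transmit the majority of its answers. This brings the error below $1/32$. Suppose the
resulting protocol makes $dN$ transmissions, where we may take $d\geq 1$. Let $\Delta$ be the larger of
the maximum degree and $\ceil{\log N}$. If $d>c\log\Delta$, both claims hold. Otherwise,
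Theorem~\ref{thm:general} gives
\[ d\,(d+\log\log\Delta)=\Omega\left(\frac{\log N\,\log\Delta}{\Delta}\right). \]
In case (a) the right side is $\Omega(\log\log N)$, so $d=\Omega(\sqrt{\log\log N})$. In case (b) the
right side is $\omega(\log\log\log N)$ and the left side is $O(d^2\log\log\log N)$, so $d=\omega(1)$.
\end{proof}

\section{Translation from copy algorithms to protocols}
\label{sec:translation}

We first show how to deliver a batch of classical messages very reliably. The scheme follows
Gallager's idea of letting many listeners vouch for what they have heard; see
also~\cite[Section 7]{GKS08}.

\begin{claim}[Delivery]
\label{clm:delivery}
In the complete network of $n$ sensors, suppose $k$ fixed sensors have messages of fixed lengths,
with total length $B$. For $1\le\ell\le n$, all sensors can learn all the messages using
$O(B+k\log n+\ell)$ transmissions, with error at most $ne^{-\ell/50}$.
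\end{claim}

\begin{proof}
A sender whose message has length $B'$ broadcasts it using a code of length
$6B'+\ceil{50\ln(100n)}$. By Fact~\ref{fact:codes}, any given sensor decodes all the messages
correctly with probability at least $0.99$.

Next, fix $\ell$ sensors as relays, and let $M$ be the least multiple of $\ell$ that is at least $6B$.
Each relay encodes the concatenation of the messages, as it has decoded them, into $M$ bits. The
$j$-th relay broadcasts the $j$-th of the $\ell$ equal segments of its codeword.

Fix a listener. Let $\xi_j\in[0,1]$ be the fraction of segment $j$ in which what the listener receives
differs from the true codeword. The $\xi_j$ are independent, because they depend on disjoint sets of
receptions, and $\E\xi_j\le0.02$. By Hoeffding's inequality, their average is at least $1/8$ with
probability at most $e^{-2\ell(0.105)^2}\le e^{-\ell/50}$. Otherwise the listener decodes correctly.
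Take a union bound over the listeners.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translation}.]
Choose a coordinator and $\nu$ other sensors, called helpers. Every sensor broadcasts its input once.
Helper $w$ now holds a copy $y^w$ as in Definition~\ref{def:copy}.

The coordinator runs the algorithm. To execute a layer, it teleports~\cite{Teleport93} the register of
each query to the helper who holds the relevant copy. The helpers apply the queries and teleport the
registers back. Teleporting a qubit consumes one EPR pair and a classical message of two bits. The
lengths of all messages are fixed, because the copies and ranges in the layer are fixed. We use
Claim~\ref{clm:delivery} once for the coordinator's messages and once for those of the helpers. A layer
of total size $B$ therefore takes $O(B+\nu\log n+\ell)$ transmissions. At the end, one more delivery
announces the output to everyone.

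Whatever has happened earlier, each delivery fails with probability at most $ne^{-\ell/50}$. Until a
delivery fails, the protocol is an exact execution of the algorithm. The stated bounds follow.
\end{proof}

\section{Recovering the input from noisy copies}
\label{sec:recovery}

In this section we prove Lemma~\ref{lem:recovery}. The algorithm maintains a guess $\hx$ for $x$, and
improves it using two operations.

A {\it team} is a set of an odd number $t$ of copies. Its {\it view} is their bitwise majority. A bit of
the view is wrong with probability at most $2^t100^{-t/2}=5^{-t}$. Let $B$ be an interval of $m$
positions.
\begin{itemize}
\item To {\it read} $B$ from a team is to obtain its view on $B$. This takes $tm$ queries in one layer.
\item To {\it test} $B$ against a team is to run the algorithm of Fact~\ref{fact:search} on the
exclusive or of the view and $\hx$ on $B$. We say that $B$ is {\it flagged} if that algorithm accepts.
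One of its oracle calls is implemented exactly by querying the $t$ copies, using their majority, and
querying them again to erase the answers. So a test takes $O(t\sqrt m)$ queries in $O(\sqrt m)$ layers.
\end{itemize}
The probability that $B$ is flagged is a known function of the view and the guess on $B$. It is zero if
they agree, and at least $\frac12$ if they do not. The name of $B$ may be held in a register, as long as
$B$ lies within the range of the queries. When an operation is scheduled but there is no interval to
apply it to, its queries are made on scratch registers.

\subsection{A nearly correct guess}

\begin{lemma}
\label{lem:rough}
Let $m=2^j$ with $j\ge1$. There is a copy algorithm of cost $O(m)$ and depth $O(\sqrt m)$ that uses at
most $4j+1$ copies and recovers an $m$-bit input with error at most $m^{-3}$.
\end{lemma}

\begin{proof}
For $j=1$, read one copy. For $j\ge2$, split the input into pieces of length $m'=2^{\ceil{j/2}}$. There
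are at most $\sqrt m$ pieces. Recover them recursively and in parallel, obtaining a guess. Then test each
piece $5j$ times, in parallel, against the team formed by the first $4j+1$ copies. Finally, read the
first three flagged pieces from this team, and replace the guess on them by the view.

The pieces are wrong independently, each with probability at most $(m')^{-3}\le m^{-3/2}$. So four or
more are wrong with probability at most $(\sqrt m\cdot m^{-3/2})^4=m^{-4}$. The view differs from the
input with probability at most $m5^{-4j-1}\le m^{-4}$. The probability that the view is correct but some
wrong piece is never flagged is at most $\sqrt m\,2^{-5j}\le m^{-4}$. If none of these events occurs, the
output is correct. Hence the error is at most $3m^{-4}\le m^{-3}$.

The queries at this level of the recursion have size $O(j)$. The tests cost
$O(j^3m/\sqrt{m'})=O(j^3m^{3/4})$, and the reads cost $O(j^2\sqrt m)$. Thus this level adds
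$O(j^32^{-j/4})$ to the cost per input bit, and $O(\sqrt{m'})$ to the depth. The values of $j$ along the
recursion are distinct, so the cost per bit is $O(1)$ and the depth is $O(\sqrt m)$.
\end{proof}

We now fix the parameters for an input of length $n$. Let $L=\ceil{\log n}$, and let $m$ and $s$ be the
powers of two with
\[ L^8\le m<2L^8,\qquad n/L^{14}\le s<2n/L^{14}. \]
Split the positions into $b=\ceil{n/m}$ {\it blocks} of length $m$, padding the last block with known
zeros. Call a block {\it wrong} if $\hx$ differs from $x$ on it.

The algorithm begins by applying Lemma~\ref{lem:rough} to all the blocks in parallel. This has cost
$O(n)$ and depth $O(L^4)$. The blocks are wrong independently, and the expected number of wrong blocks is
at most $bm^{-3}\le s/6$. So, except with probability $2^{-s}$,
\begin{enumerate}
\item[(G1)] fewer than $s$ blocks are wrong in the initial guess.
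\end{enumerate}

Next, form $64Ls$ disjoint teams of $2L+1$ copies each. This uses $O(n/L^{12})$ copies. A {\it fault} is
a pair consisting of a block and a team whose view differs from $x$ on that block. Faults occur
independently, and their expected number is at most $2n\cdot64Ls\cdot5^{-2L-1}\le\frac12$. So, except
with probability $2^{-s}$,
\begin{enumerate}
\item[(G2)] there are fewer than $s$ faults.
\end{enumerate}
We will show that, given (G1) and (G2), the rest of the algorithm finds $x$ with certainty. From now on
the copies are fixed, and every query has the whole input as its range and so has size $O(L)$. A test
then costs $O(L^2\sqrt m)$, and a read costs $O(L^2m)$.

\subsection{Finding one wrong block with certainty}

\begin{lemma}[Exact search]
\label{lem:exact}
Let $U$ be a fixed set of blocks and let $f\ge1$. Let $g=2^q$ satisfy $8Lf\le g\le64Ls$. There is a
procedure of cost $O(|U|L^2\sqrt m+gL^3m)$ and depth $O(L^4)$ that outputs at most one block and has the
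following property. If exactly one block of $U$ is wrong, and at most $f$ faults involve blocks of $U$,
then it outputs the wrong block with probability one.
\end{lemma}

\begin{proof}
We use the first $g$ teams, indexed by $\mathbb{Z}_g$. Note that $q+1\le L$ for large $n$. We first
describe a randomized {\it sampler}, which builds shrinking lists $\cL_0,\ldots,\cL_q$ of blocks.

\vspace{0.1in}
{\it Step $0$}: Choose $\sigma_0\in\mathbb{Z}_g$ uniformly. Test the $r$-th block of $U$ against team
$r+\sigma_0$. Let $\cL_0$ be the list of flagged blocks.

\vspace{0.1in}
{\it Step $j$, for $j=1,\ldots,q$}: Group the teams into $g/2^j$ {\it crews} of $2^j$ consecutive teams.
If $\cL_{j-1}$ has more than $g/2^j$ entries, discard the excess. Choose $\sigma_j\in\mathbb{Z}_{g/2^j}$
uniformly. Read the $r$-th block of $\cL_{j-1}$ from every team in crew $r+\sigma_j$. The block enters
$\cL_j$ if at least half of these views differ from $\hx$ on it.

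\vspace{0.1in}
{\it Final step}: If $\cL_q$ is empty, fail. Otherwise it consists of one block $B$, which in step $q$ was
read from all $g$ teams. Compute the following numbers from these views. Let $p_0$ be the average, over
the teams, of the probability that a test against the team flags $B$. For $j\ge1$, let $p_j$ be the
fraction of the crews of step $j$ in which at least half of the views differ from $\hx$ on $B$. Put
$p=p_0p_1\cdots p_q$. Succeed, with output $B$, with probability $\min\{1,1/(4p)\}$.

\vspace{0.1in}
The schedule of queries does not depend on the random choices: each team is given $\ceil{|U|/g}$ tests
in step $0$, and one read in each later step. So the sampler has the cost and depth stated in the lemma.

Suppose now that the hypothesis holds, and let $B^*$ be the wrong block. A correct block that belongs to
$\cL_j$ is involved in at least $2^{j-1}$ faults. This holds also for $j=0$, because tests have one-sided
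error. So the number of correct blocks in $\cL_j$ is at most $2f/2^j$, which is strictly less than
$g/2^{j+1}$. For $j<q$ the latter is an integer, so $|\cL_j|\le g/2^{j+1}$ and nothing is ever discarded.
For $j=q$ we conclude that $\cL_q$ contains no correct block.

Let $p_0,\ldots,p_q$ and $p$ be the numbers defined above for $B=B^*$. The block $B^*$ enters $\cL_0$ with
probability $p_0$. Condition on any history in which $B^*\in\cL_{j-1}$. Whatever its position in that list,
the shift $\sigma_j$ assigns it a uniformly random crew, so it enters $\cL_j$ with probability exactly
$p_j$. Thus $B^*$ reaches the final step with probability exactly $p$.

A team with no fault on $B^*$ disagrees with $\hx$ there. Hence $p_0\ge\frac12(1-f/g)$. A crew of step $j$
drops $B^*$ only if it has more than $2^{j-1}$ faults on it, so $p_j\ge1-2f/g$. Therefore
\[ p\ge\frac12\left(1-\frac{2(q+1)f}{g}\right)\ge\frac38. \]
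It follows that the sampler succeeds with probability exactly $\frac14$, and only with output $B^*$.

Replace the random choices by superpositions and defer all measurements. The sampler becomes a unitary
$\cU$ with the same schedule of queries. Queries are their own inverses, so $\cU^{-1}$ has the same cost
and depth. Apply Fact~\ref{fact:amplify}, with $P$ the projector onto success, and measure the output.
Under the hypothesis, the result is $B^*$ with probability one.
\end{proof}

\subsection{Halving the number of wrong blocks}

To apply Lemma~\ref{lem:exact} we must separate the wrong blocks from each other without knowing where
they are. We use a standard probabilistic construction of selectors (see, for example,~\cite{Indyk02}).

\begin{claim}
\label{clm:isolate}
For each $K\ge1$ there are $17L$ partitions of the blocks, each into at most $128K$ buckets, with the
following property. For every set $W$ of at most $K$ blocks, one of the partitions places all but at most
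$K/8$ members of $W$ in buckets that contain no other member of $W$.
\end{claim}

\begin{proof}
Assign the blocks to $128K$ buckets independently and uniformly, and expose the members of $W$ one at a
time. Call a member a repeat if its bucket already contains an earlier member. This has conditional
probability at most $1/128$. With $j=\ceil{K/16}$, there are $j$ or more repeats with probability at most
$\binom Kj128^{-j}\le(e/8)^j\le2^{-K/16}$. Otherwise, at most $2(j-1)\le K/8$ members share a bucket. There
are at most $(b+1)^K\le2^{LK}$ sets $W$. So $17L$ independent partitions work for all of them with positive
probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}.]
After the initial guess, the algorithm runs one phase for each of $K=s,s/2,\ldots,2$. In phase $K$, put
$f=8s/K$, and let $g$ be the least power of two that is at least $8Lf$. Then $g\le64Ls$ and $Kg\le128Ls$.
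Run the procedure of Lemma~\ref{lem:exact} on every bucket of every partition of Claim~\ref{clm:isolate},
in parallel and with the same guess. Then read each block that was output from all $g$ teams, and replace
the guess on it by the bitwise majority of these views.

Assume (G1) and (G2). We claim that if fewer than $K$ blocks are wrong before phase $K$, then fewer than
$K/2$ are wrong after it. Take the partition that Claim~\ref{clm:isolate} provides for the set of wrong
blocks. By Lemma~\ref{lem:exact}, a block that is wrong after the phase is of one of three kinds.
\begin{itemize}
\item It was wrong and shared its bucket with another wrong block. There are at most $K/8$ of these.
\item It was the only wrong block in a bucket with more than $f$ faults. There are fewer than $s/f=K/8$ of
these.
\item The majority of its $g$ views is incorrect. It is then involved in at least $g/2\ge f$ faults, so there
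are fewer than $K/8$ of these.
\end{itemize}
This proves the claim. After the phase $K=2$, no block is wrong. Hence the error is at most $2\cdot2^{-s}$.

Summing the cost in Lemma~\ref{lem:exact} over the buckets and the partitions, a phase costs
\[ O\bigl(L\,(bL^2\sqrt m+KgL^3m)\bigr)=O\bigl(nL^3/\sqrt m+sL^5m\bigr)=O(n/L), \]
and this also covers the final reads. A phase has depth $O(L^4)$, and there are at most $L$ phases. So the
total cost is $O(n)$ and the total depth is $O(L^5)$.
\end{proof}

\section{Analysis of one neighborhood}
\label{sec:neighborhood}

In this section we prove Lemma~\ref{lem:ambiguous}. We begin with the operator inequality on which it rests.

\subsection{Perturbing a tensor product}

Let $\kappa\ge2$ and $0<\theta\le1/(2\kappa)$, and let $1\le k\le\Delta$ be integers. For each $w$ in a set
$\Gamma$ of size at most $\Delta$, let $A_w$ and $B_w$ be operators on $\cH_w$ with
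\[ 0\preceq A_w\preceq I,\qquad A_w/\kappa\preceq B_w\preceq\kappa A_w. \]
Let $\Sigma_w$ be the projector onto the eigenspaces of $A_w$ with eigenvalue less than $\theta$, and put
$\Pi_w=I-\Sigma_w$. Let $Y_w$ equal $A_w^{-1/2}$ on the range of $\Pi_w$ and zero on the range of $\Sigma_w$.
Put
\begin{equation}
\label{eq:X}
X_w=Y_w(B_w-A_w)Y_w.
\end{equation}
Suppose that $F_w\preceq\Pi_w$ is a projector with $\|X_w(\Pi_w-F_w)\|\le\theta$. So $B_w$ is relatively close
to $A_w$, except on the ranges of $\Sigma_w$ and $F_w$. The operators $\sum_w\Sigma_w$ and $\sum_wF_w$ commute.
Let $Q$ be the projector onto their joint eigenspaces in which both eigenvalues are at most $k$.

\begin{lemma}[Perturbation lemma]
\label{lem:perturb}
With $A=\bigotimes_wA_w$ and $B=\bigotimes_wB_w$, we have $B+\rho I\succeq\gamma\,A^{1/2}QA^{1/2}$, where
\[ \rho=\kappa^\Delta\theta^k,\qquad
\gamma=\frac12\,e^{-4\theta\Delta}\,\kappa^{-10k}\left(\frac k{e\Delta}\right)^{2k}. \]
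\end{lemma}

\begin{proof}
Write $B_w=A_w^{1/2}\Lambda_wA_w^{1/2}$, taking $\Lambda_w$ to be the identity on the kernel of $A_w$. The spectrum
of $\Lambda_w$ lies in $[1/\kappa,\kappa]$, and $\Pi_w\Lambda_w\Pi_w=\Pi_w+X_w$. Put
$\Lambda=\bigotimes_w\Lambda_w$. Let $P$ be the projector onto the subspace where $\sum_w\Sigma_w\le k$. It commutes
with $A$, and
\begin{equation}
\label{eq:tail}
A(I-P)\preceq\theta^kI.
\end{equation}
Fix a vector $u$ and put $\phi=A^{1/2}u$. By (\ref{eq:tail}), $\|\phi-P\phi\|^2\le\theta^k\|u\|^2$. Since
$\|\Lambda\|\le\kappa^\Delta$,
\begin{equation}
\label{eq:low}
\form{P\phi}{\Lambda}\le2\form{\phi}{\Lambda}+2\kappa^\Delta\theta^k\|u\|^2=2\form{u}{B+\rho I}.
\end{equation}
It remains to show that the left side is at least $2\gamma\|Q\phi\|^2$.

Consider one factor, and drop the subscript $w$ for this paragraph. Write $\Lambda$ in block form with respect to
$\Pi$ and $\Sigma$, and factor it as
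\[ \begin{pmatrix}\Lambda_{11}&\Lambda_{12}\\ \Lambda_{21}&\Lambda_{22}\end{pmatrix}
=U^\dagger\begin{pmatrix}\Lambda_{11}&0\\0&\Lambda'\end{pmatrix}U,\qquad
U=\begin{pmatrix}I&\Lambda_{11}^{-1}\Lambda_{12}\\0&I\end{pmatrix}. \]
The Schur complement $\Lambda'$ is the inverse of a diagonal block of $\Lambda^{-1}$, so $\Lambda'\succeq I/\kappa$. Also
$\|U-I\|\le\kappa^2$. If $y$ is in the range of $\Pi-F$ and $z$ is in the range of $F$, then $\|Xy\|\le\theta\|y\|$, and so
\[ \form{y+z}{\Lambda_{11}}\ge(1-\theta)\|y\|^2-2\theta\|y\|\|z\|+\frac{\|z\|^2}{\kappa}
\ge(1-2\theta)\|y\|^2+\frac{\|z\|^2}{2\kappa}. \]
Hence $\Lambda\succeq U^\dagger\Omega U$, where $\Omega=(1-2\theta)(\Pi-F)+(F+\Sigma)/(2\kappa)$. Put
$Z=\Omega^{1/2}(U-I)\Omega^{-1/2}$. Then
\[ \Omega^{1/2}U=(I+Z)\Omega^{1/2},\qquad Z=\Pi Z\Sigma,\qquad \|Z\|\le\kappa^2\sqrt{2\kappa}\le\kappa^3. \]

Now return to the tensor product, and define
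\[ \xi=\Bigl(\bigotimes_w\Omega_w^{1/2}\Bigr)P\phi,\qquad \chi=\Bigl(\bigotimes_w(I+Z_w)\Bigr)\xi. \]
The previous paragraph gives $\form{P\phi}{\Lambda}\ge\|\chi\|^2$. Each $\Omega_w$ commutes with $\Sigma_w$, and each
$Z_w$ lowers the eigenvalue of $\sum_w\Sigma_w$ by one. So both $\xi$ and $\chi$ lie in the range of $P$. Since $Z_w^2=0$,
we have $\xi=(\bigotimes_w(I-Z_w))\chi$. When this product is expanded, every term with more than $k$ of the factors
$Z_w$ annihilates $\chi$. There are at most $(e\Delta/k)^k$ other terms, so
\[ \|\xi\|\le(e\Delta/k)^k\kappa^{3k}\|\chi\|. \]
Finally, $Q$ commutes with $\bigotimes_w\Omega_w$. On the range of $Q$, the eigenvalues of this operator are at least
$(1-2\theta)^\Delta(2\kappa)^{-2k}\ge e^{-4\theta\Delta}\kappa^{-4k}$. As $QP=Q$, this gives
$\|\xi\|^2\ge e^{-4\theta\Delta}\kappa^{-4k}\|Q\phi\|^2$. Together these bounds give
$\form{P\phi}{\Lambda}\ge2\gamma\|Q\phi\|^2$, and (\ref{eq:low}) completes the proof.
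\end{proof}

\subsection{Finding ambiguous sensors}

\begin{proof}[Proof of Lemma~\ref{lem:ambiguous}.]
We may take $\Delta$ to be an integer. Call a sensor $i$ {\it light} if $T_i\le8d$ and $D_i\le8d\Delta$. Since
$\sum_iT_i\le dN$ and $\sum_iD_i\le dN\Delta$, at least $3N/4$ sensors are light.

\vspace{0.1in}
{\it Parameters}: Put
\[ \kappa=(2/\epsilon)^{8d},\qquad\theta=\Delta^{-1/8},\qquad k=\ceil{\frac{64\Delta\log\kappa}{\log\Delta}}. \]
Let $\rho$ and $\gamma$ be as in Lemma~\ref{lem:perturb}, and put $\lambda=\gamma/\kappa$. If $c$ is small enough, then
$1\le d\le c\log\Delta$ implies that $\Delta$ is large and $\kappa\le\Delta^{1/400}$. In particular,
$\theta\le1/(2\kappa)$ and $\Delta/\log\Delta\le k\le\Delta$. Also $32e^{4\theta\Delta}\le4^k$, so
\[ 16/\lambda\le\kappa^{11k}(2e\log\Delta)^{2k}\le\Delta^{k/16}. \]
The first of these inequalities gives the required bound on $\log(1/\lambda)$. For light $i$, the second gives
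\begin{equation}
\label{eq:rho}
\rho\,2^{D_i}\le\kappa^{2\Delta}\theta^k\le\Delta^{k/32-k/8}\le\lambda/16.
\end{equation}

\vspace{0.1in}
{\it A receiver depends little on a typical neighbor}: Fix $x$, $\tau$ and a sensor $w$, and write $A_w=A_w(x_w,\tau)$. For a
light neighbor $i$ of $w$ and $\alpha\in\{0,1\}^{T_i}$, write $B_{w,i,\alpha}=A_w(x_w,\tau^{i,\alpha})$. Replacing $\tau_i$ by
$\alpha$ multiplies the distribution of the received string $r$ in Proposition~\ref{prop:operators} by a likelihood ratio
$1+\eta_{i,\alpha}(r)$. This ratio lies between $\epsilon^{8d}$ and $\epsilon^{-8d}$. Therefore
\[ A_w/\kappa\preceq B_{w,i,\alpha}\preceq\kappa A_w,\qquad
B_{w,i,\alpha}-A_w=\E_r\,\eta_{i,\alpha}(r)\,O_w(x_w,r,\tau_w). \]
The function $\eta_{i,\alpha}$ has mean zero and second moment at most $\epsilon^{-8d}$, and it depends only on the bits received
from $i$. So, for any choice of one string $\alpha(i)$ for each $i$, the functions $\eta_{i,\alpha(i)}$ are orthogonal. Bessel's
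inequality, applied to the vector-valued function $r\mapsto O_w(x_w,r,\tau_w)u$, gives
\[ \sum_i\|(B_{w,i,\alpha(i)}-A_w)u\|^2\le\epsilon^{-8d}\|u\|^2. \]
For a given $u$, choose each $\alpha(i)$ to maximize its term. Since there are at most $2^{8d}$ strings $\alpha$, we obtain
\begin{equation}
\label{eq:bessel}
\sum_{i}\sum_\alpha(B_{w,i,\alpha}-A_w)^2\preceq\kappa I,
\end{equation}
where $i$ ranges over the light neighbors of $w$.

Define $\Sigma_w$, $\Pi_w$ and $Y_w$ from $A_w$ as before, and define $X_{w,i,\alpha}$ by (\ref{eq:X}) with $B_{w,i,\alpha}$ in place of
$B_w$. Put $H_{w,i}=\sum_\alpha X_{w,i,\alpha}^2$. Let $F_{w,i}$ be the projector onto the eigenspaces of $H_{w,i}$ with eigenvalue greater
than $\theta^2$. Then $F_{w,i}\preceq\Pi_w$, and $\|X_{w,i,\alpha}(\Pi_w-F_{w,i})\|\le\theta$ for all $\alpha$ simultaneously. Using
$Y_w^2\preceq I/\theta$ and (\ref{eq:bessel}), we get
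\begin{equation}
\label{eq:focus}
\sum_iF_{w,i}\preceq\theta^{-2}\sum_iH_{w,i}
\preceq\theta^{-3}\,Y_w\Bigl(\sum_{i,\alpha}(B_{w,i,\alpha}-A_w)^2\Bigr)Y_w
\preceq\kappa\theta^{-4}I=\kappa\sqrt\Delta\,I.
\end{equation}

\vspace{0.1in}
{\it The common part}: For light $i$, let $Q_i(x,\tau)$ be the projector $Q$ of Lemma~\ref{lem:perturb} for the set $\Gamma(i)$ and the
projectors $\Sigma_w$ and $F_{w,i}$. It depends only on $\tau_i$ and the surroundings of $i$. Fix the surroundings, and put
\[ N_\alpha=A_{\Gamma(i)}^{1/2}\,Q_i\,A_{\Gamma(i)}^{1/2}\quad\mbox{evaluated at }(x,\tau^{i,\alpha}),\qquad
C_i=\frac12\sum_{a,\alpha}A_i(a,\tau^{i,\alpha})\otimes N_\alpha. \]
Property (A1) holds because $0\preceq Q_i\preceq I$.

By Lemma~\ref{lem:perturb}, $A_{\Gamma(i)}(x,\tau^{i,\alpha})+\rho I\succeq\gamma N_{\alpha'}$ for all $\alpha$ and $\alpha'$. Averaging over the at
most $\kappa$ values of $\alpha'$ gives
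\[ A_{\Gamma(i)}(x,\tau^{i,\alpha})+\rho I\succeq\lambda\sum_{\alpha'}N_{\alpha'}. \]
Tensor this with $A_i(a,\tau^{i,\alpha})$ and sum over $\alpha$. Since $\sum_\alpha A_i(a,\tau^{i,\alpha})=I$, we obtain
\[ S_i^a+\rho I\succeq\lambda\,I\otimes\sum_{\alpha'}N_{\alpha'}\succeq\lambda C_i. \]
Together with (\ref{eq:rho}), this proves (A2).

\vspace{0.1in}
{\it The common part is usually large}: Write $\mathbf{A}=\bigotimes_vA_v(x_v,\tau)$. For a family of operators $O(x,\tau)$, put
\[ \avg{O}=\E_x\sum_\tau\form{\psi}{\mathbf{A}^{1/2}O\,\mathbf{A}^{1/2}}. \]
Then $\avg I=1$, and the left side of (A3) is $\avg{Q_i}$. Let $P_i$ be the projector onto the subspace where
$\sum_{w\in\Gamma(i)}\Sigma_w\le k$. We have
\[ I-Q_i\preceq(I-P_i)+\frac1k\sum_{w\in\Gamma(i)}F_{w,i}. \]
By (\ref{eq:tail}), by (\ref{eq:total}) with $V'=\Gamma(i)$, and by (\ref{eq:rho}), we have $\avg{I-P_i}\le\theta^k2^{D_i}\le\frac18$. By
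(\ref{eq:focus}), the contribution of the second term, averaged over the light sensors, is at most
\[ \frac{4}{3N}\cdot\frac{N\kappa\sqrt\Delta}{k}\le\frac18. \]
So the average of $\avg{I-Q_i}$ over the light sensors is at most $\frac14$. By Markov's inequality, at least half of them satisfy (A3).
\end{proof}

\section{From neighborhoods to parity}
\label{sec:product}

We use the following simple fact.

\begin{proposition}
\label{prop:tensor}
If $-V_i\preceq O_i\preceq V_i$ for each $i$, then $-\bigotimes_iV_i\preceq\bigotimes_iO_i\preceq\bigotimes_iV_i$.
\end{proposition}

\begin{proof}
For two factors,
\[ V_1\otimes V_2\pm O_1\otimes O_2=\tfrac12(V_1+O_1)\otimes(V_2\pm O_2)+\tfrac12(V_1-O_1)\otimes(V_2\mp O_2)\succeq0. \]
The general case follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}.]
Let $J$ be the given set of $h$ sensors. The sets $\Gamma(i)\cup\{i\}$ for $i\in J$ are disjoint. Let $W$ be the tensor product of the operators $A_v$
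over all sensors outside these sets. Let $\omega$ consist of the inputs and the transmitted bits of the sensors outside $J$. It determines the answer
and the operator $W$. Because the members of $J$ are at distance at least three, it also determines the surroundings of each $i\in J$. For a family of
operators $O(\omega)$, put
\[ \val(O)=\E\sum\form{\psi}{W\otimes O}, \]
where the expectation is over the inputs in $\omega$ and the sum is over the transmitted bits in $\omega$. By Proposition~\ref{prop:operators} and (A3),
\begin{equation}
\label{eq:vals}
\val\Bigl(\bigotimes_{j\in J}M_j\Bigr)=1,\qquad
\val\Bigl(C_i\otimes\bigotimes_{j\ne i}M_j\Bigr)\ge\frac12\quad\mbox{for }i\in J.
\end{equation}
For $J'\subseteq J$, apply (\ref{eq:total}) to the union of the sets $\Gamma(i)\cup\{i\}$ with $i\in J'$. The summand does not depend on $\tau_i$ for
$i\in J'$, so
\begin{equation}
\label{eq:valid}
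\val\Bigl(\bigotimes_{j\in J\setminus J'}M_j\Bigr)=\prod_{i\in J'}2^{D_i}.
\end{equation}

Let $\beta$ be the probability that the answer equals the parity, minus the probability that it does not. Averaging over the inputs of $J$ and summing over
their transmissions, we find that
\[ \beta=\val\Bigl(\varsigma(\omega)\bigotimes_{i\in J}\frac{S_i^0-S_i^1}{2}\Bigr) \]
for a sign $\varsigma(\omega)\in\{+1,-1\}$. Now $\frac12(S_i^0-S_i^1)=M_i-S_i^1=S_i^0-M_i$. So (A2) gives
\[ \pm\tfrac12(S_i^0-S_i^1)\preceq M_i-\lambda C_i+\rho_iI. \]
By Proposition~\ref{prop:tensor}, $\beta\le\val(\bigotimes_i(M_i-\lambda C_i+\rho_iI))$. Expand this according to the set $J'$ of factors in which $\rho_iI$
is chosen. Using $0\preceq M_i-\lambda C_i\preceq M_i$ and (\ref{eq:valid}), the terms with $J'\ne\emptyset$ contribute at most
\[ \sum_{J'\neq\emptyset}\ \prod_{i\in J'}\rho_i2^{D_i}=(1+\lambda/16)^h-1\le h\lambda/8. \]

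For the remaining term, use (A1) to write $C_i=M_i^{1/2}Z_iM_i^{1/2}$ with $0\preceq Z_i\preceq I$. The $Z_i$ act on different tensor factors and therefore
commute. For $z\in[0,1]^h$ we have
\[ \prod_i(1-\lambda z_i)\le e^{-\lambda\sum_iz_i}\le1-\frac\lambda2\sum_iz_i, \]
because $h\lambda\le1$. Hence
\[ \bigotimes_i(M_i-\lambda C_i)\preceq\bigotimes_iM_i-\frac\lambda2\sum_iC_i\otimes\bigotimes_{j\ne i}M_j. \]
By (\ref{eq:vals}), this term contributes at most $1-h\lambda/4$. So $\beta\le1-h\lambda/8$, and the probability of a wrong answer is
$(1-\beta)/2\ge h\lambda/16$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

With shared entanglement, $n$ one-bit senders on a complete noisy network can communicate at a constant rate, and the best error they can achieve at such a
rate is $2^{-n/\log^{\Theta(1)}n}$. This is far better than classical senders can do, and slightly worse than a single sender with $n$ bits. The difference
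matters exactly where Dutta, Kanoria, Manjunath and Radhakrishnan looked for it. In a random planar network at the connectivity threshold, parity still needs a
superlinear number of transmissions. At a density larger by a power of $\log\log N$, a linear number suffices.

Two quantitative gaps remain. At the connectivity threshold we have not determined the order of the cost of parity. It lies between our
$\Omega(N\sqrt{\log\log N})$ and the classical $O(N\log\log N)$ of~\cite{YSD06}. We have also not determined the power of $\log\log N$ at which the cost becomes
linear. It lies between $1$ and $15$, and we made no attempt to optimize the latter. Finally, we do not know whether Theorem~\ref{thm:complete} can be achieved
with a bounded number of transmissions from every individual sensor.

\end{document}
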